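# Confidence Cone of the Root Density Estimator with a Growing Number of Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The angle between the estimated and true state vectors of the root density estimator is studied for an arbitrary sample size $n$ and an arbitrary number of harmonics $s$. Bogdanov's chi-square law, obtained for fixed $s$, is replaced by a weighted chi-square law with an explicit error bound. The bound holds for every real orthonormal basis and every state, including states with zeros and tails. It yields a single integral condition under which the original confidence cone is valid. The condition is shown to be necessary when no single observation can have a large influence on the estimator. In particular, the exact range is $s=o(n^{2/3})$ for every basis that is balanced with respect to the density, as long as $s=o(n/\ln n)$. For the Chebyshev–Hermite basis, the exact range is only $s\le\frac12\ln n+o(\ln^{2/3}n)$. The number of degrees of freedom in this basis is found to be a phase-space area, and it gives the exact asymptotic risk for all $s=o(n^2)$.

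**Introduction**

The root density estimator of Bogdanov [1] describes a density as the square of a psi function. The psi function is expanded in $s$ orthonormal functions $\varphi_i$, and the unit vector $c$ of coefficients is estimated from the likelihood equation. The central statistical result of [1], Eqs. (5.31) and (6.1) there, is the asymptotic law

$$T\equiv4n\left(1-\langle\hat c,c\rangle^2\right)\sim\chi^2_{s-1}.\tag{I.1}$$

The confidence cone, the goodness-of-fit test and the rule for choosing $s$ all rest on it. However, (I.1) is derived for fixed $s$, whereas that rule makes $s$ grow as a power of $n$.

Later treatments of asymptotic normality in this model also keep the dimension fixed [2, 3]. Finite-sample risk bounds are known for root models [4] and for pure quantum states [5], but they do not determine the distribution of the error. For histograms, one can use the limit theory of multinomial sums [6].

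More is known for other models. Portnoy [7] proved the chi-square approximation to the likelihood ratio in regular exponential families for $s=o(n^{2/3})$. Exact thresholds have been found for Gaussian multivariate tests [8] and for logistic regression with a Gaussian design [9]. The exponent $2/3$ is therefore familiar. General finite-sample expansions [10] require a smooth likelihood and exponential moments of the score. The root model has neither: its log likelihood is singular on hyperplanes, and a simple zero of the psi function generally makes the third absolute moment of the score infinite.

This paper gives a distributional approximation to $T$ whose error bound needs no regularity assumptions (Theorem 1). Let $p$ be the density and $K=\sum\varphi_i^2$. The theorem implies that (I.1) is valid whenever

$$\Lambda_*\equiv\int K\min\Big(1,\frac K{np}\Big)dx=o(\sqrt s),\tag{I.2}$$

where the integrand equals $K$ on $\{p=0\}$. Theorem 2 shows that (I.2) is also necessary, for every basis and state with $\sup K/(np)=o(1/\ln n)$. Theorem 3 treats the Chebyshev–Hermite basis used in [1], and finds both the threshold at which (I.1) fails and the behavior beyond it. To our knowledge, no earlier result gives the law of $T$ for a general basis of growing size.

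## 1. Likelihood Equation and Effective Degrees of Freedom

Let $\varphi=(\varphi_0,\dots,\varphi_{s-1})^T$, $s\ge2$, be real orthonormal functions on a $\sigma$-finite measure space. Let $|c|=1$, $\psi=\langle c,\varphi\rangle$ and $p=\psi^2$. For an independent sample $x_1,\dots,x_n$ from $p$, the likelihood equation is

$$\hat c=\frac1n\sum_{k=1}^n\frac{\varphi(x_k)}{\langle\hat c,\varphi(x_k)\rangle}.\tag{1.1}$$

Its solutions have unit length. They are the stationary points of $n^{-1}\sum\ln|\langle b,\varphi(x_k)\rangle|-|b|^2/2$. This function is strictly concave in each region where the signs of $\langle b,\varphi(x_k)\rangle$ are fixed, and it tends to $-\infty$ at the boundary and at infinity. Hence each region contains exactly one solution, as is known [11, 12].

Throughout, $\hat c$ *is the solution in the region containing* $c$. For $\psi=\sqrt p$, it is the unique solution that is positive at all sample points, so it is computed from the data alone. In a test of a given state, the signs are specified by the hypothesis. This is also the solution to which (I.1) refers. Indeed, for a fixed basis and state, $\max_kK(x_k)/(np(x_k))\to0$ in probability, because $K/p$ has a finite mean. Any solution within $O_P(n^{-1/2})$ of $c$ therefore equals $\hat c$ with probability tending to one.

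Choose any measurable set $A\subset\{p>0,\ K\le np\}$, and call the sample points outside $A$ exterior. Put

$$\Sigma=\int_A\varphi\varphi^Tdx,\qquad\Lambda=\int_A\frac{K^2}{np}dx+n\int_{A^c}p\,dx,\qquad\Lambda_1=\Lambda+\sqrt\Lambda.\tag{1.2}$$

Let $1\ge\lambda_0\ge\dots\ge\lambda_{s-1}\ge0$ be the eigenvalues of $\Sigma$. With independent standard normal $g_i$, the variable that will replace $\chi^2_{s-1}$ is

$$G=\sum_{i=1}^{s-1}\kappa_ig_i^2,\qquad\kappa_i=\frac{4\lambda_i}{(1+\lambda_i)^2},\qquad\sigma^2=\sum_{i=1}^{s-1}\kappa_i^2.\tag{1.3}$$

We will work with the matrix $R=(I+\Sigma)^{-1}$ and the vectors

$$z_k=\frac{\varphi(x_k)}{\sqrt n\,\psi(x_k)},\quad y_k=z_k1_A(x_k),\quad\bar y_k=y_k-Ey_k,\quad\xi=\sum_k\bar y_k,\quad v=\sqrt n(\hat c-c).$$

The same letters $z,y,\bar y$ without an index refer to an additional independent observation. If $n_{\rm ext}$ is the number of exterior points, then

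$$|y|\le1,\qquad nEyy^T=\Sigma\preceq I,\qquad nE|y|^4\le\Lambda,\qquad En_{\rm ext}\le\Lambda.\tag{1.4}$$

The symbols $E_j$ and $E_y$ denote integration over one observation. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $C$ denotes absolute constants. In limits, the basis and the state may depend on $n$. We say that *the chi-square law holds* if $\sup_t|P(T\le t)-P(\chi^2_{s-1}\le t)|\to0$.

## 2. Moments of the Linear Approximation

In this section and the next, $B$ is any nonrandom symmetric matrix with $\|B\|\le1$, and

$$w=B\xi,\quad a_k=\langle w,y_k\rangle,\quad t_{jk}=\langle B\bar y_j,y_k\rangle,\quad D_k=y_ky_k^T-Eyy^T,\quad\Delta=\sum_kD_k.$$

A superscript $(j)$ means that the $j$-th observation is deleted from all sums. This section uses only the bounds $|y|\le1$, $nEyy^T\preceq I$ and $nE|y|^4\le\Lambda$. They persist with $n-1$ in place of $n$, so the results also apply after a deletion.

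For a fixed vector $u$ and a scalar random variable $F$, the Cauchy–Schwarz inequality gives

$$nE\langle u,y\rangle^2\le|u|^2,\qquad|nE(Fy)|^2\le nEF^2.\tag{2.1}$$

The same is true for $\bar y$ and for $z$. The terms of $\langle\xi,u\rangle$ are bounded by $2|u|$, and their total variance is at most $|u|^2$. Bernstein's inequality thus gives

$$E|\langle\xi,u\rangle|^m\le C_m|u|^m.\tag{2.2}$$

This bound also holds for partial sums. It remains true conditionally on up to three observations, on which $u$ may depend.

Suppose that $|y|^2\le\omega\le1$, and let $f$ satisfy

$$f(0)=0,\qquad|f(t)-f(t')|\le|t-t'|\left(1+(t^2+t'^2)/\omega\right).$$

We claim that

$$E\Big|\sum_kf(a_k)y_k-nE_y\big[f(\langle w,y\rangle)y\big]\Big|^2\le C\Lambda.\tag{2.3}$$

By (2.2), the factor $1+(t^2+t'^2)/\omega$ has bounded conditional moments at all arguments used below. Put $F_k=(1-E_k)f(a_k)y_k$. Since $E_kF_k=0$, for $j\ne k$ we have

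$$E\langle F_k,F_j\rangle=E\langle(1-E_j)F_k,(1-E_k)F_j\rangle.$$

Such identities are familiar from the theory of algorithmic stability [13]. The variable $a_k-t_{jk}$ does not depend on $x_j$. Consequently,

$$E\Big|\sum F_k\Big|^2\le\sum_kE|F_k|^2+\sum_{j\ne k}E|(1-E_j)F_k|^2\le C\sum_kE|y_k|^4+C\sum_{j\ne k}Et_{jk}^2|y_k|^2\le C\Lambda.$$

What remains in (2.3) is the average over $k$ of

$$nE_y\Big[\Big(f(\langle w^{(k)}+B\bar y,y\rangle)-f(\langle w^{(k)}+B\bar y_k,y\rangle)\Big)y\Big].$$

By (2.1), its mean square is at most $CnE(|\bar y|^2+|\bar y_k|^2)|y|^2\le C\Lambda$. This proves (2.3).

Let $\tau(t)$ be the point of $[-1/12,1/12]$ nearest to $t$, so that $|t-\tau(t)|\le12t^2$. Apply (2.3) with $\omega=1$ to multiples of $t$, $t^2$, $t^3$ and $\tau(t)$. Estimating the $E_y$ terms by (2.1) and (2.2), we obtain

$$E\sum a_k^4+E|\Delta w|^2+\sum_{m=2,3}E\Big|\sum_ka_k^my_k\Big|^2+E\Big|\sum\tau(a_k)y_k-\Sigma w\Big|^2\le C\Lambda.\tag{2.4}$$

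Next we show that

$$|EF|+\operatorname{Var}F\le C\Lambda\qquad\text{for }F=\langle w,\Delta w\rangle,\quad\sum a_k^3,\quad\sum a_k^4.\tag{2.5}$$

The first mean equals $nE\langle B\bar y_1,D_1B\bar y_1\rangle=O(\Lambda)$, and the third is covered by (2.4). For the second, conditioning on $y_k$ gives

$$\Big|E\sum a_k^3\Big|\le\sum_{j\ne k}E|t_{jk}|^3+\sum_kE\left(3|t_{kk}||y_k|^2+|t_{kk}|^3\right)\le C\Lambda.\tag{2.6}$$

Here we used $2|t_{jk}|^3\le(|\bar y_j|^2+|y_k|^2)t_{jk}^2$ and (2.1).

For the variances, use the Efron–Stein inequality $\operatorname{Var}F\le\sum_jE(F-F^{(j)})^2$ [14]. In the first case,

$$F-F^{(j)}=\langle w,D_jw\rangle+2\langle B\bar y_j,\Delta^{(j)}w^{(j)}\rangle+\sum_{k\ne j}(1-E_k)t_{jk}^2.$$

The first two terms have mean squares at most $C\Lambda/n$, by (2.2) and by (2.1), (2.4), respectively. Given $y_j$, the third is centered and has variance at most $\sum_{k\ne j}E_kt_{jk}^4\le|\bar y_j|^4$.

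For $F=\sum f(a_k)$ with $f=t^3$ or $t^4$, Taylor's formula gives

$$F-F^{(j)}=f(a_j)+\Big\langle B\bar y_j,\sum_{k\ne j}f'(a_k^{(j)})y_k\Big\rangle+\sum_{k\ne j}r_{jk}t_{jk}^2,$$

where $E(r_{jk}^2\mid y_j,y_k,y_l)\le C|y_k|^2$ by (2.2). The first two terms are treated as before. By Cauchy–Schwarz, the third contributes at most

$$C\sum_j\sum_{k,l\ne j}E|y_k|^2t_{jk}^2t_{jl}^2\le C\sum_{j\ne k}E|y_k|^2t_{jk}^2\le C\Lambda.$$

This completes the proof of (2.5).

## 3. Separation from the Singularities of the Likelihood

The likelihood equation cannot be expanded at $w$, because $1+\langle w,z_k\rangle$ may be small or negative for many $k$. We therefore move $w$ into the convex set

$$\mathcal C=\{u:\ |\langle u,y_k\rangle|\le1/12\text{ for all }k,\quad\langle u,z_k\rangle=0\text{ for exterior }k\}.$$

Let $\mathcal D(u)$ be the squared distance from $u$ to $\mathcal C$ in the norm $(|u|^2+\sum\langle u,y_k\rangle^2)^{1/2}$. Let $\tilde w$ be the point of $\mathcal C$ nearest to $w$ in this norm, and put $b_k=\langle\tilde w,y_k\rangle$. We will prove that

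$$E\mathcal D(w)=E|w-\tilde w|^2+E\sum(a_k-b_k)^2\le C\Lambda.\tag{3.1}$$

Two facts about a standard Gaussian vector $g$ are needed. By Šidák's inequality [15], the probability of an intersection of symmetric slabs is at least the product of their probabilities. By Maurey's inequality [16], $E\exp(\operatorname{dist}^2(g,S)/4)\le1/P(g\in S)$ for every closed set $S$. Hence

$$E\operatorname{dist}^2(g,S)\le-4\ln P(g\in S).\tag{3.2}$$

The idea of combining Šidák's inequality with Gaussian concentration comes from discrepancy theory; see [17].

Take an independent copy $x_1',\dots,x_n'$ of the sample, and define $\mathcal C'$ and $\mathcal D'$ using all $2n$ points. Both $\mathcal D$ and $\mathcal D'$ are convex, and $\mathcal D\le\mathcal D'$. Moreover, $\mathcal D'$ is unchanged when $x_k$ and $x_k'$ are interchanged. Apply Jensen's inequality, insert random signs, and apply it again with $E(g_k\mid\operatorname{sign}g_k)=\sqrt{2/\pi}\operatorname{sign}g_k$. This gives

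$$E\mathcal D(w)\le E\mathcal D'\Big(B\sum(y_k-y_k')\Big)\le E\mathcal D'\Big(\sqrt{\pi/2}\,B\sum g_k(y_k-y_k')\Big).\tag{3.3}$$

Put $M=\sum(y_ky_k^T+y_k'y_k'^T)$, and let $M_+$ be the part of its spectral decomposition with eigenvalues above 3. A unit eigenvector $u$ with eigenvalue $\lambda>3$ satisfies $\langle u,(M-2\Sigma)u\rangle\ge\lambda/3$. Therefore

$$\operatorname{rank}M_+\le\operatorname{tr}M_+\le\operatorname{tr}M_+^2,\qquad E\operatorname{tr}M_+^2\le9E\|M-2\Sigma\|_2^2\le18\Lambda.\tag{3.4}$$

Now condition on both samples. The Gaussian vector in (3.3) has covariance at most $3\pi I+\pi BM_+B$. By convexity, we may replace it by $X_1+X_2$, where $X_1$ and $X_2$ are independent centered Gaussian vectors with covariances $3\pi I$ and $\pi BM_+B$.

Let $H$ be the orthogonal complement of the range of $M_+$ and of all exterior vectors $z_k,z_k'$. Let $\Pi$ be the projection on $H$. The matrix of the norm defining $\mathcal D'$ is $I+M\preceq4I+M_+$. In this norm, the mean squares of $X_2$ and $(I-\Pi)X_1$ are at most

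$$\pi(4\operatorname{tr}M_++\operatorname{tr}M_+^2)\qquad\text{and}\qquad3\pi(4\dim H^\perp+\operatorname{tr}M_+).$$

Both have expectations at most $C\Lambda$, by (3.4) and (1.4).

On $H$, the norm is at most twice the Euclidean norm, and $\mathcal C'\cap H$ is an intersection of symmetric slabs. For $0\le r\le1$ we have $P(\sqrt{3\pi}\,r|g_1|\le1/12)\ge e^{-Cr^4}$. Šidák's inequality and (3.2) therefore bound the conditional mean of $\mathcal D'(\Pi X_1)$ by $C\sum(|y_k|^4+|y_k'|^4)$. Taking expectations and using the triangle inequality proves (3.1).

Since $|b_k-\tau(a_k)|\le\min(1/6,|a_k-b_k|)$, we also obtain

$$E\sum b_k^4\le C\Lambda.\tag{3.5}$$

## 4. Expansion of the State Estimator

From now on, $w=R\xi$. Put

$$r_k=1+\langle v,z_k\rangle>0,\qquad u_k=\langle v,y_k\rangle,\qquad q(u)=\frac u{1+u},\qquad\beta=nE(z-y).$$

By (2.1), $|\beta|^2\le\Lambda$. Equation (1.1) says that $\sqrt n\,\hat c=\sum z_k/r_k$. Since $nEz=\sqrt n\,c$ and $\xi=w+\Sigma w$, it becomes

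$$v-w=\Sigma w-\beta-\sum_kq(u_k)y_k+\sum_{\rm ext}z_k/r_k.\tag{4.1}$$

Let $\delta=v-\tilde w$, $d_k=u_k-b_k=\langle\delta,y_k\rangle$ and $J=\sum d_k^2/(1+u_k)$. We have $0<1+u_k\le2+|d_k|$. Treating the cases $|d_k|\le2$ and $|d_k|>2$ separately, we find that

$$\sum|\eta_kd_k|\le\tfrac12J+2\sum\eta_k^2\qquad\text{whenever all }|\eta_k|\le\tfrac14.\tag{4.2}$$

Rewrite (4.1) as

$$\delta+\sum\big(q(u_k)-q(b_k)\big)y_k=\zeta+\sum\eta_ky_k+\sum_{\rm ext}z_k/r_k,$$

where

$$\zeta=w-\tilde w-\beta+\Sigma w-\sum\tau(a_k)y_k,\qquad\eta_k=\tau(a_k)-q(b_k).$$

Here $|\eta_k|\le\min(1/4,|a_k-b_k|+2b_k^2)$. By (2.4), (3.1) and (3.5), $E|\zeta|^2+E\sum\eta_k^2\le C\Lambda$.

Take the scalar product with $\delta$. An exterior point contributes $(r_k-1)/r_k\le1$, however large $z_k$ is. Also $q(u_k)-q(b_k)=d_k/((1+u_k)(1+b_k))$. Thus

$$|\delta|^2+\tfrac{12}{13}J\le|\zeta||\delta|+\tfrac12J+2\sum\eta_k^2+n_{\rm ext},$$

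and hence

$$E|\delta|^2+EJ+E|v-w|^2\le C\Lambda.\tag{4.3}$$

This bound alone determines $|v|^2$ only within an error of order $\sqrt{s\Lambda}$, which is too large. We need to show that $v-w$ is nearly orthogonal to $w$.

Write $X\approx Y$ if $E|X-Y|\le C\Lambda_1$. In particular, the scalar product of two vectors with mean squares at most $C\Lambda$ is $\approx0$. Let $w'=R^2\xi$, and let $\tilde w',a_k',b_k'$ be the corresponding quantities of Secs. 2 and 3. We use the identity

$$q(u_k)=b_k-b_k^2+\frac{b_k^3}{1+b_k}+\frac{d_k}{(1+b_k)^2}-\frac{d_k^2}{(1+b_k)^2(1+u_k)}.\tag{4.4}$$

Multiply it by $b_k'$ and sum. Apply (3.5), (4.3), and (4.2) with $\eta_k=b_k'((1+b_k)^{-2}-1)$, for which $|\eta_k|\le3|b_kb_k'|$. The result is

$$\sum b_k'q(u_k)\approx\sum b_k'b_k-\sum b_k'b_k^2+\sum b_k'd_k.$$

The first sum on the right equals $\langle\tilde w',\Sigma\tilde w\rangle+\langle\tilde w',\Delta\tilde w\rangle$, and

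$$\langle\tilde w',\Delta\tilde w\rangle=\langle w',\Delta w\rangle+\langle\tilde w'-w',\Delta w\rangle+\langle\Delta w',\tilde w-w\rangle+\langle\tilde w'-w',\Delta(\tilde w-w)\rangle.$$

The last three terms are $\approx0$ by (2.4) and (3.1). The first is $\approx0$ by (2.5) with $B=(R^2\pm R)/2$ and polarization.

For the second sum, note that

$$|b_k'b_k^2-a_k'a_k^2|\le|b_k'-a_k'|b_k^2+|a_k'|(|a_k|+|b_k|)|a_k-b_k|.$$

Therefore $\sum b_k'b_k^2\approx\sum a_k'a_k^2$. This is $\approx0$ by (2.5), because $6a'a^2=(a'+a)^3+(a'-a)^3-2a'^3$.

For the third sum, (4.2) and then (2.4) give

$$\sum b_k'd_k\approx\Big\langle\sum\tau(a_k')y_k,\delta\Big\rangle\approx\langle\Sigma w',\delta\rangle.$$

Now take the scalar product of (4.1) with $\tilde w'$. The exterior terms vanish. Also $\langle\tilde w',\beta\rangle\approx\langle w',\beta\rangle\approx0$, since $E\langle w',\beta\rangle^2\le|\beta|^2$. We obtain

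$$\langle w',v-w\rangle\approx\langle w',\Sigma(w-\tilde w)\rangle-\langle\Sigma w',\delta\rangle=-\langle\Sigma w',v-w\rangle.$$

Since $(I+\Sigma)w'=w$, this means that $\langle w,v-w\rangle\approx0$. Hence $|v|^2\approx|w|^2$.

Finally, $T=4|v|^2-4\langle v,c\rangle^2$. The identity $\langle z,c\rangle=n^{-1/2}$ gives

$$\Sigma c=\sqrt n\,Ey=c-\beta/\sqrt n,\qquad2Rc=c+R\beta/\sqrt n,\qquad E\langle\xi,c\rangle^2\le\Lambda/n.\tag{4.5}$$

Thus $E\langle w,c\rangle^2\le C\Lambda$. Together with (4.3), this yields

$$E\big|T-4|w|^2\big|\le C\Lambda_1.\tag{4.6}$$

## 5. Distribution of the Angle. Chi-Square Criterion in Growing Dimension

By (4.5), the covariance matrix of $2w$ is

$$\Theta=4R\Sigma R-mm^T\preceq I,\qquad m=2R\Sigma c=c-R\beta/\sqrt n.$$

Let $\theta_1\ge\dots\ge\theta_s$ be its eigenvalues, and put $\kappa_s=0$. Interlacing gives $\theta_i\ge\kappa_i$, and comparison of traces gives

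$$\sum_{i=1}^s(\theta_i-\kappa_i)=\kappa_0-|m|^2\le2\sqrt\Lambda.$$

Therefore $G'=\sum\theta_ig_i^2$ satisfies $E|G'-G|\le2\sqrt\Lambda$, and $\|\Theta\|_2\le\sigma+2\sqrt\Lambda$.

We compare $4|w|^2$ with $G'$ by Lindeberg's method. Let $f$ satisfy $|f^{(i)}|\le C\ell^{-i}$ for $i=1,2,3$. Replace the terms $2R\bar y_j$, one at a time, by centered Gaussian vectors with the same covariance $\Theta/n$. At a given step, let $W$ be the sum of the other terms, and let $Y$ be the term being replaced or its replacement. Then $W$ satisfies (2.2), and $E|Y|^4+E|Y|^6\le C\Lambda/n$.

Expand $f(|W|^2+Z)$ in $Z=2\langle W,Y\rangle+|Y|^2$. Given $W$, the two first moments of $Z$ agree. The second moments differ by $4\langle W,E(Y|Y|^2)\rangle+O(\Lambda/n)$, where $|E(Y|Y|^2)|\le C\sqrt\Lambda/n$ by (2.1). For the remainder,

$$E|Z|^3\le C\big(E\langle W,Y\rangle^2E\langle W,Y\rangle^4\big)^{1/2}+CE|Y|^6\le C(\|\Theta\|_2\sqrt\Lambda+\Lambda)/n.$$

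Summing over the steps gives

$$|Ef(4|w|^2)-Ef(G')|\le C\ell^{-2}\Lambda_1+C\ell^{-3}(\sigma\sqrt\Lambda+\Lambda).\tag{5.1}$$

With (4.6), it follows that

$$|Ef(T)-Ef(G)|\le C\Lambda_1\left(\ell^{-1}+\ell^{-2}+(1+\sigma)\ell^{-3}\right).\tag{5.2}$$

By the Carbery–Wright inequality [18], a nonzero quadratic polynomial $Q$ in Gaussian variables satisfies $P(Q^2\le\epsilon^2EQ^2)\le C\sqrt\epsilon$. Thus $G$ falls in any interval of length $\ell$ with probability at most $C\sqrt{\ell/\sigma}$. Put $\epsilon=\Lambda_1/\min(\sigma,\sigma^3)$. If $\epsilon\le1$, apply (5.2) to indicators of half-lines smoothed over the length $\ell=\sigma\epsilon^{2/7}$. Both errors are then at most $C\epsilon^{1/7}$. For $\epsilon>1$ this bound is trivial.

To compare $T$ with the ordinary chi-square variable, take $A=\{p>0,\ K\le np\}$. Then $\Lambda\le\Lambda_*$ and

$$\sum(1-\kappa_i)\le\sum(1-\lambda_i)=\int_{A^c}K\,dx\le\Lambda_*.$$

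Hence (5.2) remains true with $\chi^2_{s-1}$, $\Lambda_*$ and $\sqrt{s-1}$ in place of $G$, $\Lambda$ and $\sigma$, and the same smoothing applies. We have proved the main result.

**Theorem 1.** *For every $n$, every real orthonormal basis, every state and every set $A$ as in Sec. 1,*

$$E|\sqrt n(\hat c-c)-R\xi|^2\le C\Lambda,\qquad|ET-EG|\le C(\Lambda+\sqrt\Lambda),$$

$$\sup_t|P(T\le t)-P(G\le t)|\le C\left(\frac{\Lambda+\sqrt\Lambda}{\min(\sigma,\sigma^3)}\right)^{1/7},\tag{5.3}$$

$$\sup_t|P(T\le t)-P(\chi^2_{s-1}\le t)|\le C\left(\frac{\Lambda_*+\sqrt{\Lambda_*}}{\sqrt s}\right)^{1/7}.\tag{5.4}$$

*The constant $C$ is absolute.*

For a fixed basis and state, and the last choice of $A$, dominated convergence gives $\Lambda\to0$ and $\Sigma\to\int_{p>0}\varphi\varphi^Tdx$. This recovers (I.1) and identifies its exact hypothesis: $K$ must vanish almost everywhere on $\{p=0\}$. Otherwise (5.2) gives the correct limit.

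Zeros of the psi function are also allowed when $s$ grows. For example, let $\psi$ be a fixed trigonometric polynomial with simple zeros. In the trigonometric basis, $\Lambda_*=O(s\sqrt{s/n})$, so the chi-square law holds for $s=o(\sqrt n)$.

## 6. Necessity of the Condition. Undercoverage of the Confidence Cone

Suppose now that $K\le\omega np$ almost everywhere, where $\omega\ln n\to0$. We may take $A=\{p>0\}$, up to a null set. Then $\Sigma=I$, $\beta=0$, $w=\xi/2$, and $\bar y$ is the projection of $y$ on $c^\perp$. Moreover,

$$s\le\omega n,\qquad s^2/n\le\Lambda=\Lambda_*\le\omega s.\tag{6.1}$$

Assume that $\Lambda\to\infty$. We will show that

$$2\langle w,v-w\rangle=\Lambda/16+o_P(\Lambda),\tag{6.2}$$

with the same constant for every basis.

We use the matrix Bernstein inequality [19]. For independent centered symmetric $s\times s$ matrices with $\|M_i\|\le C\omega$ and $\sum EM_i^2\preceq\omega I$, it gives

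$$P\Big(\Big\|\sum M_i\Big\|\ge t\Big)\le2s\exp\Big(-\frac{t^2}{C\omega(1+t)}\Big),\qquad\text{so that}\quad E\Big\|\sum M_i\Big\|^4\to0.\tag{6.3}$$

In particular, $\|\Delta\|=o_P(1)$. The scalar Bernstein inequality, given $y_k$, and a union bound show that $\max|a_k|=o_P(1)$. Hence $\tilde w=w$ and $\delta=v-w$ with probability tending to one. By (4.3), $|\delta|^2$, $J$ and $\sum d_k^2$ are all $O_P(\Lambda)$.

Put $U=\Delta w$ and $V=\sum a_k^2y_k$. Equations (4.1) and (4.4) give

$$2\delta=-U-\Delta\delta+\sum(a_k^2-a_k^3+2a_kd_k+e_k)y_k,$$

where $\sum|e_k|\le C\sum(a_k^4+a_k^2|d_k|)+CJ=O_P(\Lambda)$. The scalar product with $w$ is

$$2\langle w,\delta\rangle=-\langle w,U\rangle+\sum a_k^3-\sum a_k^4+\langle2V-U,\delta\rangle+o_P(\Lambda).\tag{6.4}$$

Similarly, for any random vector $h$ with $|h|^2=O_P(\Lambda)$ and $\max|\langle h,y_k\rangle|=o_P(1)$,

$$2\langle h,\delta\rangle=\langle h,V-U\rangle+o_P(\Lambda).\tag{6.5}$$

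To evaluate these expressions, decompose

$$y_iy_i^T=I/n+L_i+N_i,\qquad L_i=nE_y\big[\langle\bar y_i,y\rangle yy^T\big].$$

Entry by entry, $L_i$ is the $L^2$ projection of $y_iy_i^T$ on the linear functions of $\bar y_i$. Thus $N_i$ is orthogonal to all affine functions of $\bar y_i$. Since $y_iy_i^Tc$ is affine, $N_ic=0$. Put $\Lambda'=nE\|L_1\|_2^2\le\Lambda$. From $\langle y_1,y_2\rangle=\langle\bar y_1,\bar y_2\rangle+1/n$ we get

$$\Lambda'=n^2E\langle\bar y_1,\bar y_2\rangle^3+2(s-1)/n,\qquad nE\|N_1\|_2^2=\Lambda-\Lambda'-s/n.\tag{6.6}$$

By (2.5), the first three terms on the right of (6.4) may be replaced by their means. Given $y_k$, the variable $2a_k-|\bar y_k|^2$ is a sum of independent centered terms $\langle\bar y_j,\bar y_k\rangle$. These terms are bounded by $\omega$, and their total variance is $(1-1/n)|\bar y_k|^2$. Also $nE|\bar y|^4=\Lambda+O(1)$, and $n^2E|\langle\bar y_1,\bar y_2\rangle|^3\le C\Lambda$ by (2.6). Expanding the moments, we obtain, up to errors $o(\Lambda)$,

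$$E\langle w,U\rangle=\frac\Lambda4,\qquad E\sum a_k^3=\frac{\Lambda'+3\Lambda}8,\qquad E\sum a_k^4=\frac{3\Lambda}{16}.\tag{6.7}$$

For the fourth term, let $M_i$ denote any one of $L_i$, $N_i$, $N_i\pm L_i$. Orthogonality gives

$$E\langle u,M_1u'\rangle^2\le E\langle u,y\rangle^2\langle u',y\rangle^2.\tag{6.8}$$

Hence $nE\|M_1\|_2^2\le\Lambda$ and $nEM_1^2\preceq\omega I$. Applying (2.1) to the columns of $L_i$ gives $\|L_i\|_2\le\omega$, and so $\|M_i\|_2\le C\omega$. Thus (6.3) holds uniformly for all partial sums of the $M_i$.

Define $W_M=\sum_{i\ne j}M_i\bar y_j$ and $\mu=nEL_1\bar y_1=nE(|\bar y|^2y)$. Then $E|W_M|^2\le2\Lambda$ and $|\mu|^2\le\Lambda$. The diagonal sum $\sum M_i\bar y_i$ deviates from its mean by a vector of mean square at most $\omega\Lambda$. We have $U=\frac12\sum_{i,j}(L_i+N_i)\bar y_j$. By (2.3) with $f=t^2/\sqrt\omega$, the vector $V$ differs from $\frac14\sum_{i,j}L_i\bar y_j$ by a vector of mean square at most $C\omega\Lambda$. Therefore, up to vectors of length $o_P(\sqrt\Lambda)$,

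$$U=\tfrac12(W_L+W_N+\mu),\qquad V=\tfrac14(W_L+\mu),\qquad2V-U=-\tfrac12W_N.\tag{6.9}$$

Let us check that $h=-W_N/2$ is admissible in (6.5). The vector $W_N/4$ is the average, over all subsets $\mathcal I$ of the indices, of $S_{\mathcal I}\sum_{j\notin\mathcal I}\bar y_j$, where $S_{\mathcal I}=\sum_{i\in\mathcal I}N_i$. Condition on $y_k$ and on the observations in $\mathcal I$. The terms $\langle S_{\mathcal I}\bar y_j,y_k\rangle$ are bounded by $\omega\|S_{\mathcal I}\|$. Those with $j\ne k$ are independent and centered, with total variance at most $\omega\|S_{\mathcal I}\|^2$. Bernstein's inequality, a union bound and (6.3) give $E\max_k|\langle W_N,y_k\rangle|\to0$.

It remains to evaluate the scalar products of the vectors in (6.9). By orthogonality,

$$E\langle W_N,W_L+\mu\rangle=0,\qquad E|W_N|^2=(n-1)E\|N_1\|_2^2=\Lambda-\Lambda'+o(\Lambda).\tag{6.10}$$

Both variables are within $o_P(\Lambda)$ of their means. To prove this, it suffices by polarization to show that $\mathcal V=\operatorname{Var}|W|^2=o(\Lambda^2)$ for $W=W_M$ and $W=W_M\pm\mu$. With $S=\sum M_i$, write

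$$W=W^{(j)}+Y_j,\qquad W^{(j)}=E_jW,\qquad Y_j=M_j\xi^{(j)}+S^{(j)}\bar y_j.$$

By (6.3), and by (2.2) applied to the rows of $M_j$, we have $\sum E|Y_j|^4\le C\Lambda$. By (6.8) and the inequality $t^2\le1+t^4$,

$$nE_j\langle W^{(j)},Y_j\rangle^2\le2|W^{(j)}|^2\Big(\|S^{(j)}\|^2+1+\omega nE_y\langle\xi^{(j)},y\rangle^4\Big).$$

The last factor has $L^2$ norm at most $C(1+\omega\Lambda)$. Also $E|W^{(j)}|^4\le E|W|^4\le C\Lambda^2+\mathcal V$. The Efron–Stein inequality now gives $\mathcal V\le C(1+\omega\Lambda)(\Lambda+\sqrt{\mathcal V})$, so indeed $\mathcal V=o(\Lambda^2)$.

By (6.5), (6.9) and (6.10), the fourth term of (6.4) is $(\Lambda-\Lambda')/8+o_P(\Lambda)$. The quantity $\Lambda'$ cancels in the total:

$$-\frac\Lambda4+\frac{\Lambda'+3\Lambda}8-\frac{3\Lambda}{16}+\frac{\Lambda-\Lambda'}8=\frac\Lambda{16}.$$

This proves (6.2). Since $w\perp c$, and $T/4$ is the squared length of the projection of $v$ on $c^\perp$,

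$$T\ge4|w|^2+8\langle w,v-w\rangle=|\xi|^2+\Lambda/4+o_P(\Lambda).$$

Furthermore, $s\to\infty$ and $\Lambda=o(s)$ by (6.1). So (5.1), with $\ell$ any fixed multiple of $\sqrt s$, shows that $(|\xi|^2-s)/\sqrt{2s}$ is asymptotically standard normal. Combining this with (5.4) and passing to subsequences, we obtain the following result. Here $\Phi$ is the normal distribution function and $\chi^2_{s-1,\alpha}$ is the upper $\alpha$-quantile.

**Theorem 2.** *Suppose that $K\le\omega np$ almost everywhere, with $\omega\ln n\to0$. The chi-square law holds if and only if*

$$\frac1{n\sqrt s}\int\frac{K^2}p\,dx\to0.$$

*If this quantity tends to $\gamma\in(0,\infty]$, the confidence cone of nominal level $1-\alpha$ undercovers:*

$$\limsup P(T\le\chi^2_{s-1,\alpha})\le\Phi\Big(\Phi^{-1}(1-\alpha)-\frac\gamma{4\sqrt2}\Big).$$

Call the basis balanced if $K/(sp)$ is uniformly bounded. The trigonometric basis and the histogram basis with equal bins are balanced when $p$ is bounded away from zero. For a balanced basis, $\Lambda\asymp s^2/n$. Thus, for every balanced basis with $s=o(n/\ln n)$, the chi-square law holds exactly when $s=o(n^{2/3})$.

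## 7. Chebyshev–Hermite Basis. Degrees of Freedom as a Phase-Space Area

Let $\varphi_i$ be the eigenfunctions of $-d^2/dx^2+x^2$, with eigenvalues $2i+1$. Let $\psi$ be a fixed finite combination of them, so that $p=Q^2e^{-x^2}$ for a polynomial $Q$. Assume first that $s\to\infty$ and $s=o(n^2)$.

A function $f$ of unit norm in the span of $\varphi_0,\dots,\varphi_{s-1}$ satisfies $f(x)^2\le\int|ff'|\,dx\le\sqrt{2s}$. Hence $K\le\sqrt{2s}$, and we may choose

$$A=\{p\ge p_*\},\qquad p_*=\frac{\sqrt{2s}}n\to0.$$

Define

$$\nu=\frac1\pi\int_A\sqrt{(2s-x^2)_+}\,dx.\tag{7.1}$$

The first $s$ oscillator states correspond to a disk of radius $\sqrt{2s}$ in phase space. The number $2\pi\nu$ is the area of the part of this disk lying over $A$.

Put $\rho^2=\ln(1/p_*)$. In this section, constants in $O(\cdot)$ may depend on $\psi$. For large $n$, the set $A$ is an interval $[-\rho_-,\rho_+]$ with a small interval removed around each real zero of $Q$. Here $\rho_\pm^2=\rho^2+O(\ln\rho)$. The removed length is bounded by a positive power of $p_*$, and so is $o(1/\rho)$.

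Choose $x_0$ so that $p$ decreases in $|x|$ and $|(\ln p)'|\ge|x|$ for $|x|\ge x_0$. The integral of $\min(p/p_*,p_*/p)$ over $[-x_0,x_0]$ is also bounded by a positive power of $p_*$. For $x\ge x_0$, this function is at most $\exp(-\rho_+|x-\rho_+|/2)$, and similarly for $x\le-x_0$. Consequently,

$$\Lambda\le\sqrt{2s}\int\min\Big(\frac p{p_*},\frac{p_*}p\Big)dx=O\Big(\frac{\sqrt s}\rho\Big),\qquad\nu\asymp\min(s,\rho\sqrt s).\tag{7.2}$$

The spectrum of $\Sigma$ is controlled by known results on the Gaussian unitary ensemble of size $s$ with weight $e^{-\operatorname{tr}H^2}$. Its eigenvalues form a determinantal process with kernel $\langle\varphi(x),\varphi(x')\rangle$. Thus the number of eigenvalues in $A$ has mean $\operatorname{tr}\Sigma$ and variance $\operatorname{tr}(\Sigma-\Sigma^2)$.

By Götze and Tikhomirov [20], the mean number in any half-line differs by at most $C$ from the integral of $\pi^{-1}\sqrt{(2s-x^2)_+}$ over it. By Gustavsson [21, Lemma 2.3], if $0\le t<1$ and $s(1-t)^{3/2}\to\infty$, the number in $[t\sqrt{2s},\infty)$ has variance asymptotic to $(2\pi^2)^{-1}\ln(s(1-t)^{3/2})$. If $s(1-t)_+^{3/2}$ is bounded, the variance is at most the mean, which is bounded. By symmetry and passage to subsequences, the variance is $O(\ln s)$ uniformly over half-lines. Since $A$ has a bounded number of endpoints,

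$$\sum\lambda_i=\nu+O(1),\qquad\sum\lambda_i(1-\lambda_i)=O(\ln s).$$

Both $\kappa_i$ and $\kappa_i^2$ differ from $\lambda_i$ by at most $C\lambda_i(1-\lambda_i)$. Hence $EG$ and $\sigma^2$ both equal $\nu+O(\ln s)$. Since $\ln s=o(\sqrt\nu)$ and $\kappa_i\le1$, Lyapunov's theorem shows that $(G-\nu)/\sqrt{2\nu}$ is asymptotically standard normal.

By (7.2), $\Lambda_1=o(\nu)$. Theorem 1 gives $ET\sim\nu$, and (5.2), with $\ell$ a small multiple of $\nu$, gives $T/\nu\to1$ in probability. If $s=o(\ln^3n)$, then $\rho^2\sim\ln n$ and

$$\Lambda/\sqrt\nu=O(\rho^{-1}+s^{1/4}\rho^{-3/2})\to0,$$

so (5.3) transfers the normal limit from $G$ to $T$.

It remains to compare $\nu$ with $s$. The difference $s-\nu$ is the integral (7.1) taken over $A^c$, and the small intervals contribute $o(\sqrt s)$ to it. For the two tails, use

$$\frac{(2s-b^2)^{3/2}}{3\sqrt{2s}}\le\int_b^{\sqrt{2s}}\sqrt{2s-x^2}\,dx\le\frac{(2s-b^2)^{3/2}}{3b},\qquad0<b\le\sqrt{2s}.$$

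If $s=O(\ln n)$, then $\rho_\pm^2=\ln n+O(\ln\ln n)$. In this case,

$$\frac{(2s-\ln n)_+}{\ln^{2/3}n}\to\gamma\in[0,\infty]\qquad\text{implies}\qquad\frac{s-\nu}{\sqrt{2s}}\to\frac{2\gamma^{3/2}}{3\pi}.$$

If $s/\ln n\to\infty$ and $s=o(n^2)$, then $\nu\sim(2/\pi)\rho\sqrt{2s}=o(s)$. Finally, if $s/n\to\infty$, then $T\le4n=o(s)$ with no further restriction on $s$. Every sequence has a subsequence of one of these three kinds, which completes the proof of the last result.

**Theorem 3.** *Let $\psi$ be a fixed finite combination of Chebyshev–Hermite functions, and let $s\to\infty$.*

*(a) If $s=o(n^2)$, then $ET\sim\nu$ and $T/\nu\to1$ in probability. If also $s/\ln n\to\infty$, then*

$$\nu\sim\frac2\pi\sqrt{2s\ln(n/\sqrt s)}.$$

*(b) If $s=o(\ln^3n)$, then $(T-\nu)/\sqrt{2\nu}$ converges in distribution to $N(0,1)$.*

*(c) The chi-square law holds if and only if $(2s-\ln n)_+=o(\ln^{2/3}n)$. If $(2s-\ln n)_+/\ln^{2/3}n\to\gamma<\infty$, then $(T-s)/\sqrt{2s}$ converges in distribution to $N(-2\gamma^{3/2}/(3\pi),\,1)$.*

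Section 8 of [1] reports that, for samples of a few hundred points, the estimate changes little as $s$ is increased from about 10 to 50. Part (a) is in line with this observation. Well beyond the threshold, the risk $ET/(4n)$ grows roughly as $\sqrt s$, and not as $s$.

**Conclusions**

The chi-square law of the root density estimator has been extended to a weighted chi-square law with a finite-sample error bound. The weights are determined by the Gram matrix of the basis over the region where the expected density of observations $np$ is at least $K$. The constant in the bound is independent of the basis, the state and the dimension.

The original confidence cone can fail in two opposite ways. For balanced bases with $s=o(n/\ln n)$, it is too narrow once $s$ reaches the order $n^{2/3}$. For the Chebyshev–Hermite basis, it becomes too wide soon after $s$ passes $\frac12\ln n$.

The results concern real psi functions lying in the span of the basis, and the solution of the likelihood equation specified in Sec. 1. We make no claim about the global maximum over all sign patterns or about mutually complementing quantum experiments. The exponent $1/7$ in Theorem 1 has not been optimized.
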